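# Minimax Risks under Functional Local Differential Privacy: A Sharp Reduction to Pure Privacy with a Random Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional local differential privacy ($f$-FLDP) describes privacy by a whole trade-off function $f$, whereas most of the statistical theory of local privacy concerns a single budget $\epsilon$. One way to satisfy $f$-FLDP is to draw $\epsilon$ from the privacy loss distribution of $f$ and then run an $\epsilon$-LDP mechanism. We determine how much Fisher information this restriction can cost. For every $f$ and every model with $d$ parameters, it costs at most a factor $O(\log 3d)$. The factor becomes a universal constant, even in infinite dimension, if each budget is raised by $\min\{2\log(1+\epsilon),\log\log 3d\}$. Both statements are sharp. For a privacy profile decaying as $t^{-\kappa}$, the worst-case factor is of order $(\log d)^\kappa$ when $\kappa\le1$ and is bounded when $\kappa>1$. As consequences, we characterize, for every $f$ and up to universal constants, the sample complexity of simple hypothesis tests and the minimax risk of linear functionals over dominated convex models. We also compare efficiency bounds in all regular parametric models, and non-interactive risks in nonparametric models with bounded density ratios.

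## 1 Introduction

Organizations often want to learn about a population whose members do not trust them with raw data. Local differential privacy (LDP) addresses this by having each person randomize their own record. Under $\epsilon$-LDP, the statistical cost of doing so is well understood in many problems (Duchi et al., 2018; Rohde and Steinberger, 2020; Steinberger, 2024).

A single number $\epsilon$ cannot describe mechanisms with unbounded privacy loss, such as Gaussian noise. Dong et al. (2022) therefore measure privacy by the trade-off function $f$ of a hypothesis test. Lee, Ahn and Park (2023) began the minimax theory of the local version, $f$-FLDP. For univariate mean estimation and density estimation, they proved lower bounds indexed by a tail exponent $\kappa\in[0,1]$ and matched them at $\kappa=1$. They asked for optimal mechanisms under other trade-off functions, for the correct dependence on the privacy level, and for results in high dimension.

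Their Lemma 2 suggests a way to treat such questions for all models at once. It is motivated by the informal idea that an $f$-FLDP mechanism is an $\epsilon$-LDP mechanism whose $\epsilon$ is usually small and occasionally large. If this were literally true, the theory of $f$-FLDP would follow from that of $\epsilon$-LDP by averaging over $\epsilon$.

The obstacle is that privacy loss depends on the inputs as well as the output. In randomized response on a large alphabet, a large loss is rare for any given pair of inputs, yet every output has a large loss for some pair. No coin tossed independently of the data identifies the risky occasions. This work shows that the informal idea is nevertheless nearly correct as a statement about information, and determines by how much it fails.

### 1.1 Related Works

For two inputs, randomized response is extremal (Kairouz et al., 2015), and a symmetric binary experiment is equivalent to a mixture of randomized responses. Meiser (2018) discusses the pitfalls of reading approximate privacy probabilistically.

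The closest general reduction is that of Bun et al. (2018). They convert non-interactive $(\epsilon,\delta)$-LDP protocols with small $\delta$ into $O(\epsilon)$-LDP protocols. This discards the tail of the privacy loss and multiplies the budget by a constant. Either step can change polynomial rates when the tail is heavy. Ghazi and Issa (2023) bound utility under a joint $\epsilon$-LDP and total variation constraint from below by a multiple of the $\epsilon$-LDP utility. In our terms, this is the easy direction of the comparison for a two-point budget law.

Duchi and Ruan (2024) and Duchi and Rogers (2019) prove lower bounds under divergence-based relaxations of LDP. Under pure LDP, Barnes et al. (2020) and Steinberger (2024) study Fisher information, Pensia et al. (2023) study simple tests, and Rohde and Steinberger (2020) study linear functionals. We know of no earlier comparison covering every trade-off function and every model.

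### 1.2 Our Contributions

First, we show that the Fisher information of any $f$-FLDP mechanism is matched, in all directions simultaneously, by a mixture of pure mechanisms (Theorem 1). The price is either a logarithmic factor in information or a small additive increase in the budgets.

Second, we show that this price is necessary and find its order for every power-law privacy profile (Theorem 2). The largest gap occurs at $\kappa=1$, the endpoint of the scale of Lee et al. (2023).

Third, we derive minimax consequences. Random budgets are optimal up to universal constants for simple tests and linear functionals, at every sample size and against sequentially interactive competitors (Corollary 1). Corollaries 2 and 3 treat parametric and nonparametric models.

## 2 Backgrounds

All spaces are standard Borel. A mechanism $M$ maps $x\in\mathcal X$ to an output with law $M_x$, and $PM$ is the output law when $X\sim P$. It is $\epsilon$-LDP if $M_x\le e^\epsilon M_{x'}$ for all $x,x'$. The value $\epsilon=\infty$ imposes no constraint. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

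### 2.1 Functional Local Differential Privacy

Following Dong et al. (2022), we may take $f$ to be symmetric. Put $\delta_f(t)=\sup_{\alpha\in[0,1]}\{1-t\alpha-f(\alpha)\}$. Then $M$ is $f$-FLDP if and only if
$$M_x(B)-tM_{x'}(B)\le\delta_f(t)\qquad\text{for all }x,x',B\text{ and }t\ge1.\tag{1}$$

Let $f$ be the trade-off function between densities $p$ and $q$. Let $\mathcal E\in[0,\infty]$ have the law of $|\log(p/q)|$ under $(p+q)/2$. By symmetry, $\delta_f(t)=\frac12\int\{(p-tq)_++(q-tp)_+\}$, so
$$\delta_f(t)=\mathbb E\,\frac{(e^{\mathcal E}-t)_+}{e^{\mathcal E}+1},\qquad \tfrac13\,\mathbb P(e^{\mathcal E}\ge2t)\le\delta_f(t)\le\mathbb P(e^{\mathcal E}>t)\qquad(t\ge1).\tag{2}$$
The fraction is read as $1$ when $\mathcal E=\infty$. For $\mu$-Gaussian LDP, $\mathcal E$ has the law of $|N(\mu^2/2,\mu^2)|$.

**Definition 2.1 (Random budget).** A mechanism has *random budget* $\mathcal E'$ if it operates as follows. It draws and publishes a countably valued label $J$, independent of the input. It then applies an $\epsilon_J$-LDP mechanism, where $\epsilon_J$ is stochastically no larger than $\mathcal E'$.

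A mechanism with random budget $\mathcal E$ is $f$-FLDP. Indeed, under $\epsilon$-LDP the left side of (1) is at most $(e^\epsilon-t)_+/(e^\epsilon+1)$ (Kairouz et al., 2015). This increases with $\epsilon$, and averaging over the label gives (2).

### 2.2 Private Information and Minimax Risk

Fix a distribution $P_0$. A *score* is a mean-zero function $s\in L^2(P_0)$. For $X\sim P_0$ and $Z\sim M_X$, define
$$T_Ms=\mathbb E[s(X)\mid Z],\qquad I_M(s)=\mathbb E(T_Ms)^2=\sup_\psi\frac{(\mathbb E[s(X)\psi(Z)])^2}{\mathbb E\,\psi(Z)^2}.\tag{3}$$
On the span of the scores of a regular model, the quadratic form $I_M$ is the Fisher information matrix of the output. Let $i_\epsilon(s)$ be the supremum of $I_M(s)$ over $\epsilon$-LDP mechanisms.

Mixing mechanisms with a published label averages their information. Each of our three classes ($\epsilon$-LDP, $f$-FLDP, and a given random budget) is closed under such mixing.

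In a *sequential protocol*, $n$ users hold i.i.d. data and each reports once, through a mechanism that may depend on earlier reports. In a *non-interactive protocol*, the mechanisms are fixed in advance and run independently. We write $\mathcal R_n^f$ for the minimax squared-error risk over sequential protocols whose mechanisms are $f$-FLDP.

## 3 Information Analysis Under FLDP

All proofs are in the supplementary material after the references.

### 3.1 Reduction to Pure Mechanisms

For $d\in\{1,2,\dots,\infty\}$, let
$$g_d(\epsilon)=\min\{2\log(1+\epsilon),\ \log\log 3d\}.$$

**Theorem 1 (Random-budget reduction).** *Let $f$ be any trade-off function, $M$ any $f$-FLDP mechanism, $P_0$ any distribution, and $S$ a linear space of scores of dimension at most $d$.*

*(a) There is a mechanism $N$ with random budget $\mathcal E+g_d(\mathcal E)$ such that*
$$I_M(s)\le C\,I_N(s)\qquad\text{for all }s\in S.$$

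*(b) If $d<\infty$, there is a mechanism $N$ with random budget $\mathcal E$ such that*
$$I_M(s)\le C\log(3d)\,I_N(s)\qquad\text{for all }s\in S.$$

Part (b) says that nearly optimal $f$-FLDP mechanisms can always be built from pure ones. Part (a) transfers impossibility results. If $\operatorname{tr}I_M\le\varphi(\epsilon)$ under $\epsilon$-LDP, with $\varphi$ nondecreasing, then under $f$-FLDP
$$\operatorname{tr}I_M\le C\,\mathbb E\,\varphi(\mathcal E+g_d(\mathcal E)).$$
Since $g_d(\epsilon)\le2\epsilon$, only a constant is lost whenever $\varphi(3\epsilon)=O(\varphi(\epsilon))$.

The proof cuts the likelihood ratio of $M$ into horizontal layers. Given a finite measure $Q$, call $K(x,z)$ a *$(t,\delta)$-layer* if
$$0\le K\le t,\qquad \int K(x,z)\,Q(dz)\le\delta\ \text{ for all }x,\qquad \bar K(z):=\int K(x,z)\,P_0(dx)\le1\ \text{ a.e.}$$
Write $Ks(z)=\int K(x,z)s(x)\,P_0(dx)$. The next lemma says that a fraction $\delta$ of the users, each with budget $\log t$, can supply the information in such a layer.

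**Lemma 1.** *For every $(t,\delta)$-layer $K$ and every $u\ge2$, some $(\log u)$-LDP mechanism $N$ satisfies*
$$I_N(s)\ge\frac{\min\{1,u/t\}}{560\,\delta}\,\|Ks\|^2_{L^2(Q)}\qquad\text{for all scores }s.$$

Sampling from $K(x,\cdot)$ after normalization would involve density ratios as large as $t/\delta$. We instead hide the sample among dummy points, in the spirit of unary encoding (Erlingsson et al., 2014) and the privacy blanket (Balle et al., 2019). For $u=t$, the mechanism is as follows.

1. Let $\Pi=\{(z_i,\sigma_i)\}$ denote a Poisson process of intensity $Q/\delta$, marked with independent uniform signs.
2. With probability $1-\int K(x,\cdot)\,dQ/(20\delta)$, release a draw of $\Pi$.
3. Otherwise, draw $\Pi$ conditionally on $\sum_iK(x,z_i)\le t$. Add one point $(z,+1)$, with the law of $z$ proportional to $K(x,\cdot)Q$, and release the unordered collection.

### 3.2 Sharpness of the Reduction

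Let $\Gamma_f(d)$ be the infimum of the factors that can replace $C\log 3d$ in Theorem 1(b) for a given $f$.

**Theorem 2 (Order of the gap).** *Suppose $\delta_f(t)\asymp t^{-\kappa}$ on $[1,\infty)$. For $d\ge3$, with constants depending only on $f$,*
$$\Gamma_f(d)\asymp\begin{cases}(\log d)^\kappa,&0<\kappa\le1,\\ 1,&\kappa>1.\end{cases}$$
*Moreover, if $\kappa<1$, Theorem 1(a) fails when $g_d(\epsilon)$ is replaced by $a\log(1+\epsilon)$ with $0\le a<1$. It also fails when $g_d(\epsilon)$ is replaced by numbers $b_d\ge0$ with $\log\log d-b_d\to\infty$.*

At $\kappa=1$ the example is simple. The data are vectors with independent coordinates of tail index two. The mechanism essentially reports one coordinate index, with probability proportional to one plus the size of that coordinate. A single uniform background then hides coordinates of every magnitude, whereas a mixture of pure mechanisms needs a separate background for each budget.

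The proof also shows that $\Gamma_f(d)$ is bounded whenever $\int_1^\infty\delta_f<\infty$. This is the condition under which Lee et al. (2023) recover the pure rates. For $\mu$-Gaussian LDP with $\mu\le1$, the bound is universal.

## 4 Minimax Risks and Optimal Procedures

### 4.1 Simple Tests and Linear Functionals

For two distributions $P,P'$, define
$$h_\epsilon(P,P')=\sup_{M\ \epsilon\text{-LDP}}\int\frac{(dPM-dP'M)^2}{2(dPM+dP'M)},\qquad h_f(P,P')=\mathbb E\,h_{\mathcal E}(P,P').$$
Thus $h_f$ is determined by the budget law and by quantities from the pure theory.

**Corollary 1.** *The following hold for every $f$, with universal constants.*

*(a) Testing $P$ against $P'$ with total error at most $1/4$ by a sequential $f$-FLDP protocol has sample complexity $\asymp1/h_f(P,P')$.*

*(b) Let $\theta$ be a real affine functional on a convex model $\mathcal P$ dominated by a $\sigma$-finite measure. For every $n\ge1$,*
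$$\mathcal R_n^f\asymp\sup\{(\theta(P)-\theta(P'))^2:\ P,P'\in\mathcal P,\ h_f(P,P')\le1/n\}.$$

*Both orders are attained non-interactively by mechanisms with random budget $\mathcal E$.*

Part (b) covers, for instance, means of densities under moment constraints and values of smooth densities at a point. It extends the modulus-of-continuity principle of Donoho and Liu (1991) and Rohde and Steinberger (2020) to every trade-off function, including the dependence on the privacy level.

### 4.2 Regular Parametric Models

Let $(P_\vartheta)$ be differentiable in quadratic mean at an interior point $\vartheta_0\in\mathbb R^d$. For a class $\mathcal M$ of mechanisms, put
$$V(\mathcal M)=\sup_{H<\infty}\liminf_{n\to\infty}\ \inf\ \sup_{|h|\le H}\mathbb E_{\vartheta_0+h/\sqrt n}\big|\sqrt n(\hat\vartheta-\vartheta_0)-h\big|^2 .$$
The infimum is over estimators and sequential protocols using $\mathcal M$. Write $V_f$ for the value under $f$-FLDP and $V_{\mathcal E}$ for the value under random budget $\mathcal E$.

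**Corollary 2.** *In every such model,*
$$V_f\le V_{\mathcal E}\le\Gamma_f(d)\,V_f\le C\log(3d)\,V_f.$$
*If $\delta_f(t)\asymp t^{-\kappa}$ with $0<\kappa\le1$, the supremum of $V_{\mathcal E}/V_f$ over models of dimension at most $d$ with $V_f<\infty$ has order $(\log 3d)^\kappa$.*

### 4.3 Nonparametric Models

Because Theorem 1(a) is dimension-free, it also gives a finite-sample comparison of arbitrary estimators.

**Corollary 3.** *Suppose $P_0/B\le P\le BP_0$ for all $P\in\mathcal P$. Take any non-interactive $f$-FLDP protocol with $n$ users, and any square-integrable estimator with values in a separable Hilbert space.*

*Then some non-interactive protocol with at most $CB^2n$ users and random budget $\mathcal E+2\log(1+\mathcal E)$ admits an estimator with the same mean and no larger variance under every $P\in\mathcal P$. If $\mathcal P$ has affine dimension $d$, the same holds with random budget $\mathcal E$ and at most $CB^2n\log 3d$ users.*

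## 5 Conclusion

In terms of Fisher information, functional local privacy is pure local privacy with a random budget, up to a loss that is logarithmic in the dimension. That loss is necessary in general, and it is a constant for simple tests and linear functionals.

The results have limits. The constants are not optimized, and the mechanism in Theorem 1 depends on $P_0$. The mechanisms in part (a) have slightly larger budgets and need not be $f$-FLDP. Corollary 3 requires bounded density ratios and no interaction. We do not claim that the transcript of an arbitrary sequential protocol can be simulated with random budgets.

## References

Balle, B., Bell, J., Gascón, A., and Nissim, K. (2019). The privacy blanket of the shuffle model. *CRYPTO*.

Barnes, L. P., Chen, W.-N., and Özgür, A. (2020). Fisher information under local differential privacy. *IEEE J. Sel. Areas Inf. Theory*, 1:645–659.

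Bun, M., Nelson, J., and Stemmer, U. (2018). Heavy hitters and the structure of local privacy. *PODS*. arXiv:1711.04740.

Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. B*, 84:3–37.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.*, 19:633–667.

Duchi, J. C., Jordan, M. I., and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.*, 113:182–201.

Duchi, J. C. and Rogers, R. (2019). Lower bounds for locally private estimation via communication complexity. *COLT*.

Duchi, J. C. and Ruan, F. (2024). The right complexity measure in locally private estimation: It is not the Fisher information. *Ann. Statist.*, 52.

Erlingsson, Ú., Pihur, V., and Korolova, A. (2014). RAPPOR: Randomized aggregatable privacy-preserving ordinal response. *CCS*.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.*, 39:42–47.

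Ghazi, E. and Issa, I. (2023). Total variation meets differential privacy. arXiv:2311.01553.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. *Ann. Statist.*, 37:2278–2300.

Kairouz, P., Oh, S., and Viswanath, P. (2015). The composition theorem for differential privacy. *ICML*.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, B., Ahn, J., and Park, C. (2023). Minimax risks and optimal procedures for estimation under functional local differential privacy. *NeurIPS*.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: Criteria for domination by a symmetric channel. *IEEE Trans. Inf. Theory*, 64.

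Meiser, S. (2018). Approximate and probabilistic differential privacy definitions. *Cryptology ePrint Archive*.

Pensia, A., Asadi, A. R., Jog, V., and Loh, P.-L. (2023). Simple binary hypothesis testing under local differential privacy and communication constraints. arXiv:2301.03566.

Rohde, A. and Steinberger, L. (2020). Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*, 48:2646–2670.

Steinberger, L. (2024). Efficiency in local differential privacy. *Ann. Statist.*, 52:2139–2166.

# Supplementary Material

## A Proof of Theorem 1

### A.1 Three Pure Mechanisms

**Proof of Lemma 1.** If $u<t$, replace $K$ by the $(u,\delta u/t)$-layer $(u/t)K$. If $u\ge t$, then $K$ is a $(u,\delta)$-layer. We may therefore assume $u=t\ge2$.

Let $\mathbb E_\Pi$ denote expectation under the marked Poisson law, and put $G_x=\sum_iK(x,z_i)$. Since $\mathbb E_\Pi G_x\le1$, we have $a_x:=\mathbb P(G_x\le t)\ge1/2$. Define
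$$W_x=a_x^{-1}\sum_i(1+\sigma_i)K(x,z_i)\,\mathbf 1\{G_x-K(x,z_i)\le t\}.$$
If any indicator equals one, then $G_x\le2t$. Hence $0\le W_x\le\min\{4G_x,8t\}$.

The Mecke formula (Last and Penrose, 2017) states that
$$\mathbb E\sum_{y\in\Pi}F(y,\Pi\setminus y)=\int\mathbb E F(y,\Pi)\,\lambda(dy)$$
for a Poisson process of intensity $\lambda$. It gives $\mathbb E_\Pi W_x=\delta^{-1}\int K(x,\cdot)\,dQ\le1$. It also shows that the mechanism $N$ of Section 3.1 has density $1+(W_x-\mathbb E_\Pi W_x)/20$ with respect to the law of $\Pi$. The ratio of two such densities is at most $(20+8t)/19\le t$, so $N$ is $(\log t)$-LDP.

Let $h=Ks$ and $\psi=\sum_i\sigma_ih(z_i)$. Averaging over the signs and applying the Mecke formula gives
$$\mathbb E_\Pi\psi=0,\qquad \mathbb E_\Pi[\psi W_x]=\delta^{-1}\int hK(x,\cdot)\,dQ.$$
Thus $\mathbb E[s(X)\psi]=\|h\|^2/(20\delta)$ under $N$. Also,
$$\mathbb E_\Pi\Big[\psi^2\sum_i\bar K(z_i)\Big]=\frac{\|h\|^2}{\delta}\cdot\frac{\int\bar K\,dQ}{\delta}+\frac{\int h^2\bar K\,dQ}{\delta}\le\frac{2\|h\|^2}{\delta}.$$
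The density of $P_0N$ is at most $1+\frac15\sum_i\bar K(z_i)$, and $\mathbb E_\Pi\psi^2=\|h\|^2/\delta$. Therefore $\mathbb E\psi^2\le7\|h\|^2/(5\delta)$ under $P_0N$. Now apply (3). ∎

The second mechanism is a Gaussian form of the half-space mechanism of Duchi et al. (2018).

**Lemma 2.** *Let $v$ be a measurable map from $\mathcal X$ to the unit ball of a separable Hilbert space. Put $\tau^2=\mathbb E\tanh^2(\mathcal E/2)$. Some mechanism $N$ with random budget $\mathcal E$ satisfies $I_N(s)\ge c\tau^2\|\int sv\,dP_0\|^2$ for all scores $s$.*

*Proof.* For a fixed $\epsilon$, publish an isonormal Gaussian process $G$ and a sign $b$ with conditional mean
$$\tanh(\epsilon/2)\,\|v(x)\|\,\operatorname{sign}G(v(x)).$$
This is $\epsilon$-LDP. The statistic $bG(h)$ has second moment $\|h\|^2$ and conditional mean $\sqrt{2/\pi}\tanh(\epsilon/2)\langle h,v(x)\rangle$ given $x$. By (3), the information is at least $(2/\pi)\tanh^2(\epsilon/2)\|\int sv\,dP_0\|^2$. Finally, use a countably valued budget lying between $\mathcal E/2$ and $\mathcal E$. ∎

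The third comes from the determinant argument of Kiefer and Wolfowitz (1960).

**Lemma 3.** *If $\dim S\le d<\infty$ and $\epsilon>0$, some $\epsilon$-LDP mechanism $N$ satisfies $I_N(s)\ge i_\epsilon(s)/(5d)$ for all $s\in S$.*

*Proof.* We may assume $\dim S=d$. The attainable information matrices form a bounded convex set. They have no common null vector, since randomized response applied to $\mathbf 1\{s>0\}$ is informative for $s\ne0$. The set therefore contains a positive definite matrix.

Choose a member $J$ whose determinant is at least half the supremum. For another member $J'$, let $\lambda$ be the largest eigenvalue of $J^{-1}J'$. Then
$$2\det J\ge\det\frac{dJ+J'}{d+1}\ge e^{-1}(1+\lambda/d)\det J,$$
so $\lambda\le5d$. ∎

### A.2 Decomposition into Layers

If $\mathcal E=0$ almost surely, then $I_M=0$. Assume otherwise. Append an independent uniform variable to the output of $M$, so that $Q=P_0M$ has no atoms. This changes neither privacy nor information. Norms below are in $L^2(Q)$.

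Let $\ell_x(z)$ be a jointly measurable density of the part of $M_x$ that is absolutely continuous with respect to $Q$. Averaging (1) over one input gives
$$M_x(B)-tQ(B)\le\delta_f(t),\qquad Q(B)-tM_x(B)\le\delta_f(t)\qquad(t\ge1).\tag{4}$$

Write $p(t)=\mathbb P(e^{\mathcal E}>t)$. Starting from $t_1=2$, define
$$p_j=p(t_j),\qquad u_j=\inf\{t\ge t_j:p(t)\le p_j/2\},\qquad t_{j+1}=\max\{2t_j,u_j\}.$$
Stop at the first index $j_*$, if any, with $p_{j_*}=0$ or $u_{j_*}=\infty$. For every earlier index $j$,
$$p_{j+1}\le p_j/2,\qquad 2^j\le u_j\le t_{j+1}\le2u_j,\qquad\mathbb P(e^{\mathcal E}\ge u_j)\ge p_j/2.\tag{5}$$

For these indices put $K_j=(\ell\wedge t_{j+1})-(\ell\wedge t_j)$. By (2) and (4), $K_j$ is a $(t_{j+1},p_j)$-layer. Moreover, $\sum_j\bar K_j\le\int\ell_x\,dP_0\le1$ almost everywhere.

If the construction stops, let $R_x=M_x-(\ell_x\wedge t_{j_*})Q$, which has mass at most $p_{j_*}$. If it does not stop, then $p(t)\to0$, so $M_x\ll Q$, and we put $R_x=0$. Write $Rs$ for the $Q$-density of $\int s(x)R_x\,P_0(dx)$, and put $b_x=(\ell_x\wedge2)-1$. Since scores have mean zero,
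$$T_Ms=\int s(x)b_x\,P_0(dx)+Rs+\sum_jK_js.\tag{6}$$
We bound the three terms separately.

### A.3 The Bounded Part and the Remainder

By (4),
$$\|(b_x)_+\|^2\le2\int_1^2\delta_f(t)\,dt,$$
$$\|(b_x)_-\|^2=2\int_0^1\!\!\int(y-\ell_x)_+\,dQ\,dy\le2\int_1^\infty\delta_f(t)\,t^{-3}\,dt.\tag{7}$$
By (2),
$$\int_1^\infty\delta_f(t)\,t^{-3}\,dt\le\mathbb E\Big[\tanh(\mathcal E/2)\,\frac{1-e^{-2\mathcal E}}2\Big]\le2\tau^2.$$
Thus $\|b_x\|\le6\tau$. Lemma 2 with $v(x)=b_x/(6\tau)$ bounds the squared norm of the first term of (6) by $CI_{N^{(1)}}(s)$, where $N^{(1)}$ has random budget $\mathcal E$.

If $R\ne0$, then $u_{j_*}=\infty$, and so $\mathbb P(\mathcal E=\infty)\ge p_{j_*}/2$. Cauchy–Schwarz gives $(Rs)^2\le R1\cdot R(s^2)\le R(s^2)$. Hence
$$\|Rs\|^2\le p_{j_*}\,\mathbb Es^2\le2I_{N^{(2)}}(s),$$
where $N^{(2)}$ reveals its input with probability $\mathbb P(\mathcal E=\infty)$ and otherwise reveals nothing.

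### A.4 The Sum of the Layers

Put $m=\lceil4\log_2 3d\rceil$, with $m=\infty$ if $d=\infty$. We expand $\|\sum_jK_js\|^2$ and split the pairs of indices at distance $m$.

**Nearby layers.** Let $\rho_j=\bar K_j+j^{-2}+1/m$. Then $\sum_{k:|k-j|<m}\rho_k\le5$. Using $2|\alpha\alpha'|\le\alpha^2\rho_k/\rho_j+\alpha'^2\rho_j/\rho_k$, we obtain
$$\sum_{|j-k|<m}\int|K_js|\,|K_ks|\,dQ\le5\sum_j\int\frac{(K_js)^2}{\rho_j}\,dQ.\tag{8}$$

With respect to the finite measure $\rho_jQ$, the kernel $K_j/\rho_j$ is a $(2u_j\min\{j^2,m\},\,p_j)$-layer. We apply Lemma 1 to it.

For part (a), take $u=u_je^{g_d(\log u_j)}$. Since $u_j\ge2^j$, we have $u\ge cu_j\min\{j^2,m\}$. This gives a $(\log u_j+g_d(\log u_j))$-LDP mechanism $N_j$ with
$$\int\frac{(K_js)^2}{\rho_j}\,dQ\le Cp_jI_{N_j}(s).\tag{9}$$
For part (b), take $u=u_j$. Then $N_j$ is $(\log u_j)$-LDP, and (9) holds with $Cm$ in place of $C$.

**Distant layers.** These occur only when $d<\infty$. Fix $s$, and put $F_j=i_{\log u_j}(s)$ and $A_j=p_jF_j$. By Lemma 1 and (5),
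$$\|Ks\|^2\le C\delta F_j\qquad\text{for every }(t_{j+1},\delta)\text{-layer }K.\tag{10}$$
In particular, $\|K_js\|^2\le CA_j$.

Let $k=j+r$ with $r\ge m$. Partition the output space into $\nu=\lceil2^{r/2}t_{j+1}/p_j\rceil$ cells of equal $Q$-measure, ordered by the values of $K_ks$. Let $B$ be the union of the first and last cells.

The kernel $K_j\mathbf 1_B$ has row integrals at most $2t_{j+1}/\nu\le2^{1-r/2}p_j$. By (10),
$$\|\mathbf 1_BK_js\|^2\le C2^{-r/2}A_j.$$

Next, let $\widetilde K$ be obtained by averaging $K_k(x,\cdot)$ over each cell. Its height is at most $\nu p_k\le2^{1-r/2}t_{j+1}\le t_{j+1}$, so it is a $(t_{j+1},p_k)$-layer. On an interior cell, $K_ks$ lies between its averages over the two adjacent cells. Therefore
$$\|\mathbf 1_{B^c}K_ks\|^2\le2\|\widetilde Ks\|^2\le Cp_kF_j\le C2^{-r}A_j.$$

Cauchy–Schwarz on $B$ and on $B^c$ now gives
$$\int|K_js|\,|K_ks|\,dQ\le C\big(2^{-r/4}\sqrt{A_jA_k}+2^{-r/2}A_j\big)\le C2^{-r/4}(A_j+A_k).$$
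Sum over $j$ and $r\ge m$, and use $2^{-m/4}\le1/d$. With $N_j'$ the $(\log u_j)$-LDP mechanism of Lemma 3, which does not depend on $s$, we get
$$\sum_{|j-k|\ge m}\int|K_js|\,|K_ks|\,dQ\le\frac Cd\sum_jp_jF_j\le C\sum_jp_jI_{N_j'}(s)\qquad(s\in S).\tag{11}$$

**Assembly.** Let $N^{(3)}$ run $N_j$ with probability $p_j/4$, and reveal nothing with the remaining probability. Define $N^{(4)}$ in the same way from the $N_j'$ when $d<\infty$.

The $u_j$ increase, and (5) gives
$$\sum_{k\ge j}p_k/4\le p_j/2\le\mathbb P(\mathcal E\ge\log u_j).$$
Since $\epsilon+g_d(\epsilon)$ is increasing, these mechanisms have the required random budget. Let $N$ be the equal mixture of the $N^{(i)}$. Combining (6), Section A.3, (8), (9) and (11) proves both parts of the theorem. ∎

## B Proof of Theorem 2

In this section constants may depend on $f$. By (2), $\mathbb P(e^{\mathcal E}>t)\asymp t^{-\kappa}$ for $t\ge1$. Also $\Gamma_f(d)\ge1$, because mechanisms with random budget $\mathcal E$ are themselves $f$-FLDP.

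### B.1 Upper Bounds

For $b\ge0$ and $a>0$, the tail estimate gives
$$\mathbb P(\mathcal E+b\ge a)\le Ce^{\kappa b}\,\mathbb P(\mathcal E\ge a).$$
Take a mechanism with random budget $\mathcal E+b$, run it with probability $ce^{-\kappa b}$, and otherwise reveal nothing. The result has random budget $\mathcal E$. Applying this thinning to Theorem 1(a) with $b=\log\log3d$ gives $\Gamma_f(d)\le C(\log3d)^\kappa$.

Now let $f$ be any trade-off function with $\int_1^\infty\delta_f<\infty$. Then $M_x\ll Q$, and the computation in (7) gives $\|\ell_x-1\|^2\le4\int_1^\infty\delta_f$. Lemma 2 yields, with a universal constant,
$$\Gamma_f(d)\le\frac C{\tau^2}\int_1^\infty\delta_f(t)\,dt=\frac{C}{2\tau^2}\,\mathbb E\big[(e^{\mathcal E}+1)\tanh^2(\mathcal E/2)\big].$$
This proves the case $\kappa>1$. For Gaussian LDP with $\mu\le1$, both the last expectation and $\tau^2$ have order $\mu^2$.

### B.2 The Hard Models

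Let $L$ be a positive integer and $D=4^L$. Put $\beta=1$ if $\kappa=1$, and $\beta=4^{-\kappa L}$ if $\kappa<1$. In both cases put $q_j=2^{-(1+\kappa)j}/\beta$. The input contains a vector $\xi$ with $D$ coordinates, distributed under $P_0$ as follows.

* **Case $\kappa=1$.** The $\xi_z$ are i.i.d. Each equals $2^j$ with probability $q_j=4^{-j}$ for $1\le j\le L$, and equals zero otherwise. Put $s_z=\xi_z-\mathbb E\xi_z$.
* **Case $\kappa<1$.** The input also contains a type. Type $j\in\{L+1,\dots,2L\}$ has probability $\pi_j=\beta2^{\kappa j}/L$. Given this type, the $\xi_z$ are i.i.d., equal to $2^j$ with probability $q_j$ and zero otherwise, and $s_z=\mathbf 1\{\xi_z\ne0\}-q_j$. The remaining probability goes to a type with $\xi=s=0$.

In the second case $\sum_j\pi_j\le1$ and $\pi_jq_j2^j=1/L$. In both cases $1/D\le q_j\le1/2$ and $\mathbb E\xi_z\le1$.

If $\xi_z=2^j$ and at most $3Dq_j$ coordinates equal $2^j$, let $k_x(z)=2^j$. Otherwise let $k_x(z)=0$. For a small constant $\gamma>0$, define
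$$M_x(z)=\frac{\gamma\beta}D\,(1+k_x(z)),\qquad z=1,\dots,D,$$
and give the remaining probability to a symbol $\perp$.

**Privacy.** For every $x$ and $j$,
$$\frac\beta D\sum_zk_x(z)\,\mathbf 1\{k_x(z)=2^j\}\le3\cdot2^{-\kappa j}.$$
Hence $M_x(\perp)\ge1-C\gamma\ge1/2$. For $1\le t\le2$, the left side of (1) is at most $C\gamma$. For $t\ge2$, the symbol $\perp$ contributes nothing, and the other outputs contribute at most
$$\frac{\gamma\beta}D\sum_zk_x(z)\,\mathbf 1\{k_x(z)>t/2\}\le C\gamma t^{-\kappa}.$$
So $M$ is $f$-FLDP for a suitable $\gamma$ depending only on $f$.

**Information.** Given $\xi_z=2^j$, Markov's inequality shows that, with probability at least $1/2$, at most $2Dq_j$ other coordinates equal $2^j$. On that event $k_X(z)=2^j$, because $Dq_j\ge1$. Thus $\lambda:=\mathbb E[k_X(z)s_z]$ is at least $L/4$ when $\kappa=1$, and at least $1/4$ when $\kappa<1$.

For $z'\ne z$, the quantity $\lambda':=\mathbb E[k_X(z)s_{z'}]$ is nonpositive. Indeed, condition on everything except $\xi_{z'}$. If $\xi_z=2^j$, then $k_X(z)$ is a nonincreasing function of $\mathbf 1\{\xi_{z'}=2^j\}$, and this indicator is positively correlated with $s_{z'}$.

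Let $S=\{a\cdot s:\sum_za_z=0\}$, which has dimension $D-1$. On $S$, exchangeability gives $\mathbb E[k_X(z)\,a\cdot s]=(\lambda-\lambda')a_z$. Since $P_0M(z)\le2\gamma\beta/D$,
$$I_M(a\cdot s)\ge\frac{\gamma\beta\lambda^2}{2D}|a|^2\ge\frac{c|a|^2}{D}\times\begin{cases}L^2,&\kappa=1,\\ \beta,&\kappa<1.\end{cases}\tag{12}$$

### B.3 Pure Mechanisms in the Hard Models

Let $N$ be $(\log t)$-LDP. Each posterior of $X$ has a density $w\le t$ with respect to $P_0$. The total information $\sum_zI_N(s_z)$ is the average, over outputs, of $|\mathbb E_{P_0}[ws]|^2$.

**Case $\kappa=1$.** We have $\mathbb E\xi_z^2=L$ and, for $y>0$,
$$\mathbb E[\xi_z\mathbf 1\{\xi_z>y\}]\le2/y,\qquad\mathbb E[\xi_z^4\mathbf 1\{\xi_z\le y\}]\le2\min\{y^2,4^L\}.$$
Fix a unit vector $a$. Split each $\xi_z$ at $\sqrt t/|a_z|$, and write $a\cdot s=Y_1+Y_2$ for the centered sums of the large and small parts.

Then $\mathbb E|Y_1|\le4/\sqrt t$, and $Y_1=0$ if $t\ge4^L$. By independence, $\mathbb EY_2^4\le3L^2+32\min\{t,4^L\}$. Also,
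$$|\mathbb E[wY_1]|\le t\,\mathbb E|Y_1|,\qquad|\mathbb E[wY_2]|\le(t\,\mathbb EY_2^4)^{1/4}.$$
Taking the supremum over $a$ gives
$$\sum_zI_N(s_z)\le C\big(L\sqrt t+\min\{t,2^L\sqrt t\}\big).$$
For a mechanism with random budget $\mathcal E$, sum over dyadic ranges of $t$:
$$\sum_zI_N(s_z)\le C\sum_{i\ge0}2^{-i}\big(L2^{i/2}+\min\{2^i,2^{L+i/2}\}\big)\le CL.\tag{13}$$

**Case $\kappa<1$.** For a given output, let
$$v_j=\mathbb E[ws\,\mathbf 1\{\text{type }j\}],\qquad\alpha_j=\mathbb E[w\,\mathbf 1\{\text{type }j\}]\le1.$$
For a unit vector $a$ and a fixed integer $r\ge1$, Rosenthal's inequality gives
$$\mathbb E[|a\cdot s|^{2r}\mid\text{type }j]\le C_r\Big(q_j^r+q_j\sum_z|a_z|^{2r}\Big)\le 2C_rq_j.$$
Put $y_j=t\pi_jq_j=t/(L2^j)$. Hölder's inequality then yields
$$|v_j|^2\le C\alpha_j^{2-1/r}y_j^{1/r}\le C\alpha_jy_j^{1/r}.$$

The average of $\alpha_j$ over outputs is $\pi_j$. Use the last bound with $r=1$ and with a fixed $r>1/\kappa$. The average of $|v_j|^2$ is then at most
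$$C\pi_j\min\{y_j,y_j^{1/r}\}=C\frac\beta L\Big(\frac tL\Big)^\kappa\eta(y_j)^2,\qquad\eta(y)=\min\{y^{1-\kappa},y^{1/r-\kappa}\}^{1/2}.$$
The function $\eta$ decays as a power at both zero and infinity. Its sum along any geometric sequence of ratio two is therefore bounded. Minkowski's inequality gives
$$\sum_zI_N(s_z)\le C\frac\beta L\Big(\frac tL\Big)^\kappa\Big(\sum_j\eta(y_j)\Big)^2\le C\frac\beta L\Big(\frac tL\Big)^\kappa\sum_j\eta(y_j).$$

The largest possible total information is nondecreasing in the budget. So for a mechanism with random budget $\mathcal E$ we may average this bound at $t=e^{\mathcal E}$:
$$\sum_zI_N(s_z)\le\frac{C\beta}{L^{1+\kappa}}\sum_{j=L+1}^{2L}\sum_{i\ge0}\eta\Big(\frac{2^{i-j}}L\Big)\le\frac{C\beta}{L^\kappa}.\tag{14}$$

Comparing traces on $S$ in (12)–(14) gives $\Gamma_f(4^L-1)\ge cL^\kappa$. Monotonicity in $d$ completes the lower bound.

### B.4 The Budget Increase Is Necessary

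If Theorem 1(a) held with a constant increase $b_d$, the thinning in Section B.1 would give $\Gamma_f(d)\le Ce^{\kappa b_d}$. Hence $b_d\ge\log\log d-C$.

For $\mathcal E'=\mathcal E+a\log(1+\mathcal E)$, we have
$$\mathbb P(e^{\mathcal E'}>t)\le Ct^{-\kappa}(1+\log t)^{a\kappa}.$$
This inserts a factor $C(1+i)^{a\kappa}$ into the sum in (14). The terms decay geometrically beyond $i=2L+\log_2L$, so the bound becomes $C\beta L^{-(1-a)\kappa}$. For $a<1$, its ratio to the trace in (12) tends to zero. ∎

## C Proofs of the Corollaries

### C.1 Corollary 1

Take $P_0=(P+P')/2$ and $s=(dP-dP')/(dP+dP')$. Then $I_M(s)$ is the integral in the definition of $h_\epsilon$. For any statistic $\psi$,
$$\Phi:=\mathbb E_P\psi-\mathbb E_{P'}\psi-\tfrac12(\mathbb E_P\psi^2+\mathbb E_{P'}\psi^2)=I_M(s)-\mathbb E_{P_0}(\psi-T_Ms)^2.\tag{15}$$
Thus $h_\epsilon$ is a supremum of affine functions of $(P,P')$. It follows that $h_f$ is jointly convex. It vanishes on the diagonal and is at most one.

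Theorem 1(b) with $d=1$ gives $I_M(s)\le Ch_f$ for every $f$-FLDP mechanism. The Hellinger affinity of $PM$ and $P'M$ is $\mathbb E_{P_0}\sqrt{1-(T_Ms)^2}$, which lies between $1-I_M(s)$ and $1-I_M(s)/2$. Conditioning successively on the past shows that the two transcript laws of any sequential protocol have affinity at least
$$(1-Ch_f)_+^n.\tag{16}$$

For achievability, let $\epsilon_j=\sup\{a:\mathbb P(\mathcal E\ge a)\ge2^{-j}\}$ for $j\ge1$. Use budget $\epsilon_j$ with probability $2^{-j-1}$, and reveal nothing otherwise. This gives random budget $\mathcal E$. Since $\mathbb P(\mathcal E>\epsilon_j)\le2^{-j}$,
$$\sum_j2^{-j-1}h_{\epsilon_j}\ge h_f/2.\tag{17}$$
Part (a) follows from (16), (17) and the standard bounds on testing error in terms of affinity.

For part (b), let $\omega^2$ be the supremum in the statement. Take a pair with $h_f\le1/n$, and replace $P'$ by $P+c(P'-P)$. For a small universal $c$, convexity makes (16) at least $3/4$. Le Cam's two-point bound gives $\mathcal R_n^f\ge c\omega^2$.

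For the upper bound we use a minimax argument of the kind in Juditsky and Nemirovski (2009). Assume $\omega<\infty$ and fix $\Delta>\omega$. For all $P,P'\in\mathcal P$,
$$\theta(P)-\theta(P')\le\Delta+n\Delta\,h_f(P,P').\tag{18}$$
Indeed, if the difference exceeds $\Delta$, move $P'$ toward $P$ until it equals $\Delta$. The resulting pair has $h_f>1/n$, and convexity gives (18).

Let $\mathcal G\subset[-1,1]$ be a finite grid of mesh at most $n^{-1/2}$. Let $\mathcal C$ be the set of sequences of $\epsilon_j$-LDP mechanisms with outputs in $\mathcal G$. Mix each sequence as above, and let $\psi$ be the reported grid value, or zero if nothing is reported.

Rounding $T_Ms$ to the grid loses at most $1/n$ in (15). So (17) gives $\sup_{\mathcal C}\Phi\ge h_f/2-1/n$. By (18), every pair satisfies
$$\sup_{\mathcal C}\{2n\Delta\Phi-\theta(P)+\theta(P')\}\ge-3\Delta.\tag{19}$$

View the output probabilities as elements of $L^\infty$ of the dominating measure. The constraints $\operatorname{ess\,sup}m\le e^{\epsilon_j}\operatorname{ess\,inf}m$ are convex and weak-* closed, and they can be made to hold everywhere by a change on a null set. Hence $\mathcal C$ is convex and compact in the product weak-* topology.

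The expression in braces in (19) is continuous and affine on $\mathcal C$, and affine in $(P,P')$. For such a function, Fan's (1953) minimax theorem permits exchanging the maximum over the compact set with the infimum over pairs. Thus one member of $\mathcal C$ makes the expression at least $-3\Delta$ for all pairs.

Taking $P=P'$ gives $\mathbb E_P\psi^2\le3/(2n)$. Dropping the second moments shows that $\theta(P)-2n\Delta\,\mathbb E_P\psi$ stays in an interval of length $3\Delta$. Let $b$ be its midpoint. The estimator $b+2\Delta\sum_{i=1}^n\psi_i$ has squared bias at most $9\Delta^2/4$ and variance at most $6\Delta^2$. Let $\Delta$ decrease to $\omega$. ∎

### C.2 Corollary 2

Let $s$ be the score vector at $\vartheta_0$. We show that $V(\mathcal M)=\inf_{M\in\mathcal M}\operatorname{tr}I_M^{-1}$ for both classes, with the value $\infty$ for singular matrices. The argument is the standard one.

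**Upper bound.** Fix $M$ with $I_M$ invertible. Approximate $T_Ms$ in $L^2$ by a bounded centered vector $\psi$, and put $A=\mathbb E[\psi s^\top]$. By differentiability in quadratic mean, the estimator $\vartheta_0+A^{-1}n^{-1}\sum_i\psi(Z_i)$ has bias $o(n^{-1/2})$, uniformly over $|h|\le H$. Its rescaled covariance tends to $A^{-1}\mathbb E[\psi\psi^\top]A^{-\top}$, which can be made arbitrarily close to $I_M^{-1}$.

**Lower bound.** Fix $H$ and project the rescaled estimator onto the ball of radius $H$. Choose a bounded centered $s'$ within $\eta$ of $s$ in $L^2$. The $n$-fold products of $P_{\vartheta_0+h/\sqrt n}$ and $(1+h\cdot s'/\sqrt n)P_0$ are within $O(H\eta)+o(1)$ in total variation. So the risks in the two models differ by $O(H^3\eta)+o(1)$.

In the linear model, apply the chain rule for Fisher information. The information about $h$ in a sequential transcript is at most an average of matrices $I_M$, $M\in\mathcal M$, plus $(O(\eta)+o(1))\,\mathrm{Id}$. By convexity, this average lies in the closure of $\{I_M:M\in\mathcal M\}$.

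The van Trees inequality bounds the Bayes risk below by the trace of the inverse of the average information plus the prior information (Gill and Levit, 1995). A smooth prior on the ball has information $O(H^{-2})$. Let $n\to\infty$, then $\eta\to0$, then $H\to\infty$. The closure of $\{I_M\}$ is compact, so the limit is $\inf_M\operatorname{tr}I_M^{-1}$.

The inequalities in the corollary now follow from Theorem 1 and the definition of $\Gamma_f$. For sharpness, use the models $(1+a\cdot s)P_0$ of Section B.2, with $\sum_za_z=0$ and $a$ near zero. Bound $V_f$ from above by (12). Bound $V_{\mathcal E}$ from below by (13), (14) and the inequality $\operatorname{tr}I_N^{-1}\ge(D-1)^2/\operatorname{tr}I_N$. ∎

### C.3 Corollary 3

The argument is a constructive form of the tensorization of the less-noisy order; see Makur and Polyanskiy (2018) for the $\chi^2$ description of that order.

Let $S$ be spanned by the scores $s_P=dP/dP_0-1$. For one user's mechanism $M$, Theorem 1 gives $N$ with $I_M\le\Gamma I_N$ on $S$, where $\Gamma=C$ in case (a) and $\Gamma=C\log3d$ in case (b).

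The map $A:T_Ns\mapsto T_Ms$ is therefore well defined and has norm at most $\sqrt\Gamma$. Extend it by continuity, and by zero on the orthogonal complement of $T_NS$. Its adjoint annihilates constants and takes mean-zero values.

Replace the user by $k=\lceil B^2\Gamma\rceil$ users running $N$, with reports $Z_1',\dots,Z_k'$. For $\psi\in L^2(P_0M)$, define
$$U\psi=\mathbb E_{P_0}\psi+\frac1k\sum_{l=1}^k(A^*\psi)(Z_l').$$
For every $P\in\mathcal P$,
$$\mathbb E_PU\psi=\mathbb E_{P_0}\psi+\langle A^*\psi,T_Ns_P\rangle=\mathbb E_{P_0}\psi+\langle\psi,T_Ms_P\rangle=\mathbb E_P\psi.$$
Since $PN\le B\,P_0N$ and $P_0M\le B\,PM$,
$$\operatorname{Var}_P(U\psi)\le\frac{B\Gamma}k\,\|\psi-\mathbb E_P\psi\|^2_{L^2(P_0M)}\le\frac{B^2\Gamma}k\operatorname{Var}_P\psi\le\operatorname{Var}_P\psi.$$

Thus $U$ is a linear, mean-preserving $L^2$ contraction under every $P\in\mathcal P$. The tensor product of these maps over the $n$ users has the same properties. The $L^2$ norms for different $P$ are equivalent, so its extension from sums of product functions does not depend on $P$. Apply it to each coordinate of the estimator in an orthonormal basis. ∎
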